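# A Fejér Relaxation Method Whose Least Residual Decreases Geometrically for Every Consistent System of Convex Inequalities in $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a relaxation method for consistent systems of convex inequalities in $R^n$. It evaluates the functions only at its own iterates, and each iterate is closer than its predecessor to every solution. With no regularity assumption on the system, the least residual attained decreases geometrically, with a ratio depending only on $n$. For polynomial systems the iterates themselves converge geometrically. Only evaluations are counted, and the ratio obtained is extremely close to one.

---

This note concerns the attainable speed of relaxation methods for a consistent system

$$f_j(x)\le 0\qquad (j=1,\dots,m) \tag{1}$$

with convex functions $f_j$ on $R^n$. Let $M$ be the set of solutions. Let $d$ be a convex residual with $M=\{d\le 0\}$, for example $\max_j f_j$. At an iterate $p_i$ one computes $d(p_i)$ and a subgradient $g_i$, that is, the linearization $\ell_i(y)=d(p_i)+(g_i,y-p_i)$. We consider processes

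$$p_{k+1}=p_k-\lambda_k\frac{\ell(p_k)}{|\nabla\ell|^2}\nabla\ell,\qquad \ell=\sum_{i\le k}\mu_{ki}\ell_i,\quad \mu_{ki}\ge0,\quad \ell(p_k)>0,\quad 0<\lambda_k<2. \tag{2}$$

They are Fejér with respect to $M$: we have $|p_{k+1}-y|<|p_k-y|$ for all $y\in M$.

Eremin [1], extending the method of [2, 3], proved convergence for $\ell=\ell_k$ and $\lambda_k$ bounded away from $0$ and $2$. This convergence can be slow. For the system $x_1^2-x_2\le0$, $x_2\le0$, with $d=\max_j f_j$ and $\lambda_k=1$, two steps carry $(t,0)$, $0<t\le1$, to $(t-2t^3/(1+4t^2),0)$. The residual is therefore of order $1/k$.

For this process, and for those that project onto all accumulated linearizations, the general estimates are powers of $k$. Geometric estimates have been proved under extra hypotheses, such as a linear error bound [4–6]. The general estimates for cyclic projections onto sets given by convex polynomials are also powers of $k$ [7]. The method of centres of gravity [8] needs no regularity to achieve a geometric rate, but its points are not a Fejér sequence.

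We show that the two properties can be combined. There is a process (2) such that, for every consistent system,

$$\min_{i\le k}d(p_i)\le 4GR\exp(-k/C_n). \tag{3}$$

Here $R=\operatorname{dist}(p_0,M)$, $G=\sup_k|g_k|$, and $C_n$ depends only on $n$. We know of no earlier Fejér process with this property that evaluates $d$ only at its iterates. That restriction is the source of the difficulty, because a step that increases the residual cannot be taken back.

**I.** We begin with three geometric lemmas. Let $B(w,s)$ be the closed ball with centre $w$ and radius $s$, let $B=B(0,1)$, and let $\omega=\operatorname{vol}B$. Three classical facts will be used.

(a) If $z$ is the centroid of a convex body $D\subset R^n$ and $v\in D$, then $z-(v-z)/n\in D$ (see [9]).

(b) A closed half-space containing $z$ contains at least the fraction $\exp(-1)>0.36$ of the volume of $D$ [10].

(c) For a convex body $S=-S$ there is an ellipsoid $E=-E$ with $E\subset S\subset\sqrt n\,E$ [11].

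A *cone* will mean a polyhedral convex cone $\Gamma\ne R^n$ with apex $0$ and nonempty interior. Its dual is $\Gamma^*=\{a\mid(a,y)\ge0\text{ for all }y\in\Gamma\}$. Call a unit vector $w$ *$\kappa$-deep* in $\Gamma$ if $w-y/\kappa\in\Gamma$ for all $y\in\Gamma\cap B$. Such a vector is interior to $\Gamma$, and it is $\kappa'$-deep for all $\kappa'\ge\kappa$.

**Lemma 1.** *Let $\tau\ge0$, suppose that $D=(\Gamma+\tau B)\cap B(w,s)$ has interior points, and let $z$ be its centroid. Then $z-w\in\Gamma^*$. If $v\in D$ and $v-y\in\Gamma$, then $z-y/(n+1)\in\Gamma+\tau B$.*

**Proof.** Let $0\neq b\in\Gamma$. A line parallel to $b$ meets $B(w,s)$ in a segment symmetric about the hyperplane $(b,\cdot-w)=0$. Intersection with $\Gamma+\tau B$ removes only an initial part of this segment, oriented along $b$. Integrating over all such lines gives $(b,z-w)\ge0$.

By (a), $(n+1)z-v\in\Gamma+n\tau B$. Adding $v-y$ and dividing by $n+1$ gives the second assertion.

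The next lemma says that one can remain deep in a shrinking cone, moving only in directions of its dual, along a path of bounded length. The bound does not depend on the number of cuts.

**Lemma 2 (basic).** *There are numbers $\kappa=\exp O(n\ln 2n)$ and $H=\exp O(n^4\ln^2 2n)$, and a rule with the following property. Let a cone $\Gamma_0$ and a unit vector $z_{-1}\in\Gamma_0$ be given. In round $j=0,1,\dots$ the rule, knowing $\Gamma_0,\dots,\Gamma_j$, chooses $z_j\ne0$. An arbitrary $a_j\neq0$ orthogonal to $z_j$ then defines $\Gamma_{j+1}=\{y\in\Gamma_j\mid(a_j,y)\ge0\}$. For every choice of the $a_j$, the vector $z_j/|z_j|$ is $\kappa$-deep in $\Gamma_j$, and*

$$z_j-z_{j-1}\in\Gamma_j^*,\qquad 1+\sum_{j\ge0}|z_j-z_{j-1}|\le H. \tag{4}$$

**Proof.** Put

$$\kappa_1=100n(n+1),\quad \kappa_{i+1}=8(n+1)\kappa_i,\quad \kappa=\kappa_n,\quad \Lambda=\kappa^{8n},\quad \tau=\Lambda^{-n-1},\quad \theta=\frac1{20n}.$$

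For $0<\rho\le1$ let $V_\rho(\Gamma)=\operatorname{vol}((\Gamma+\rho B)\cap B)$. This quantity lies between $\omega\rho^n$ and $\omega$, and it does not increase when the cone is cut.

1) *The tests.* In round $j$ write $\Gamma=\Gamma_j$, $N=\Gamma\cap B$ and $w=z_{j-1}/|z_{j-1}|$. Then $w\in\Gamma$, and for $j\ge1$ it is a boundary point.

Apply (c) to $\operatorname{conv}(N\cup-N)$. Let $t_1\ge\dots\ge t_n$ be the semi-axes of $E$, and put $t_{n+1}=0$. Let $P_i$ be the orthogonal projection onto the span of the first $i$ axes. Then

$$|y-P_iy|\le\sqrt n\,t_{i+1}|y|\qquad(y\in\Gamma). \tag{5}$$

Let $\nu$ be the least $i$ for which $t_{i+1}\le\Lambda^{-i-1}$ has held in this or an earlier round. It does not increase from round to round, and $1\le\nu\le n$ because $t_1\ge n^{-1/2}$. The present ellipsoid is contained in $\sqrt n$ times each earlier one. Hence

$$t_\nu>\Lambda^{-\nu},\qquad t_{\nu+1}\le\sqrt n\,\Lambda^{-\nu-1}. \tag{6}$$

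We say that *test $i$ is passed* if $P_i(w-y/\kappa_i)\in P_i\Gamma$ for all $y\in N$. If it is failed, separation in the range of $P_i$ gives a unit vector $a$ in that range such that

$$a\in\Gamma^*,\qquad (a,w)<h/\kappa_i,\qquad\text{where } h=\max_{y\in N}(a,y)\ge t_i. \tag{7}$$

The last inequality holds because $h$ is also the maximum of $(a,\cdot)$ on $\operatorname{conv}(N\cup-N)\supset E$. For $j\ge1$, test $n$ is always failed.

2) *The rule.* A round is *long* if $j=0$, or $\nu$ has just changed, or all the tests $\nu,\dots,n$ are failed. Otherwise it is *short*, and its *level* is the largest $i\ge\nu$ for which test $i$ is passed. Thus $i\le n-1$.

In a short round of level $i$, let $z$ be the centroid of $\Gamma\cap B(w,s)$, where $s=3\sqrt n\,t_{i+1}$. Put $z_j=|z_{j-1}|z$. By (6), $s<1$.

For $y\in N$, the test provides $v$ with $v-y/\kappa_i\in\Gamma$ and $P_iv=P_iw$. Both $v$ and $w$ lie in $\Gamma$, so (5) gives $|v|\le2$ and $|v-w|\le s$. Since $|z|\le2$, Lemma 1 shows that $z/|z|$ is $(\kappa_{i+1}/4)$-deep. Its distance from $w$ is at most $2s$.

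In a long round, let $u$ be the centroid of

$$D=(\Gamma+\tau B)\cap B(\theta w,1).$$

For $y\in N$ we have $\theta w+y\in D$. By Lemma 1 there is therefore $v\in B(u,\tau)$ with $v-y/(n+1)\in\Gamma$. In particular $\Gamma\cap B(u,2\tau)$ has interior points. Let $z$ be its centroid, and put $z_j=|z_{j-1}|z/\theta$. Again $|z|\le2$. A second application of Lemma 1 shows that $z/|z|$ is $2(n+1)^2$-deep, and hence $(\kappa_1/4)$-deep.

In both cases $z_j/|z_j|$ is $\kappa$-deep, and $z_j-z_{j-1}\in\Gamma^*$ by Lemma 1. It remains to bound the length of the path.

3) *The short rounds.* Consider any finite run of short rounds immediately following a long round. During this run $\nu$ is constant. Put $T=\Lambda^{-\nu-1}$. Let $S_i$ be the sum of the radii $s$ over the rounds of level $i$, and let $S=\sum S_i$. We shall prove that

$$2S+\tau\le\Lambda^{-\nu}/\kappa. \tag{8}$$

Take a round of level $i$. Test $i+1$ is failed in it. Let $a$ and $h$ be given by (7) for that test, so that $h\ge t_{i+1}=s/(3\sqrt n)$. Consider the last earlier round that was long or of level at most $i$. Let $\Gamma'$ be its cone and $w'$ the unit vector it produced. Then $w'$ is $(\kappa_{i+1}/4)$-deep in $\Gamma'$, and all the rounds in between have level greater than $i$.

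Suppose first that $|w-w'|\ge h/\kappa_{i+1}$. Then $s$ is at most $6\sqrt n\,\kappa$ times the sum of the radii of the rounds in between.

Otherwise $(a,w')\le2h/\kappa_{i+1}$. Let $y$ maximize $(a,\cdot)$ on $\Gamma'\cap B$, and let $h'\ge h$ be the maximum. The point $b=(w'-4y/\kappa_{i+1})/2$ lies in $\Gamma'\cap B$, and $(a,b)\le-h'/\kappa$.

Let $\rho<t_{i+1}/(2\kappa)$. On the body $(\Gamma'+\rho B)\cap B$ we have $(a,\cdot)\le3h'$. Contract this body towards $b$ in the ratio $1/(8\kappa)$. On the image, $(a,\cdot)\le-h'/(2\kappa)<-\rho$, so the image is disjoint from $\Gamma+\rho B$. Consequently $V_\rho(\Gamma)\le(1-(8\kappa)^{-n})V_\rho(\Gamma')$. Since $t_{i+1}/(2\kappa)\le T$, we obtain

$$s\le6\sqrt n\,\kappa\,(8\kappa)^n\int_0^T\ln\frac{V_\rho(\Gamma')}{V_\rho(\Gamma)}\,d\rho .$$

For fixed $i$, the intervals of rounds used in this argument do not overlap. The integrals therefore sum to at most

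$$J=\int_0^Tn\ln(1/\rho)\,d\rho=nT(1+\ln(1/T))\le\kappa^3T.$$

Combining the two cases gives

$$S_i\le6\sqrt n\,\kappa\Big((8\kappa)^nJ+\sum_{l>i}S_l\Big).$$

Downward induction on $i$ now yields

$$S\le(1+6\sqrt n\,\kappa)^n(8\kappa)^nJ\le\kappa^{3n+3}T.$$

Since $\tau\le T$ and $3n+5\le8n$, this proves (8).

4) *The long rounds.* At most $n$ rounds are long because $j=0$ or because $\nu$ has changed. Take any other long round, with cone $\Gamma$. Let $\Gamma'$, $D$, $u$, $z$ belong to the preceding long round. We claim that

$$V_\tau(\Gamma)\le\tfrac34V_\tau(\Gamma'). \tag{9}$$

Test $\nu$ is failed. Take $a$ and $h>\Lambda^{-\nu}$ from (7). The present $w$ is within $2S$ of $z/|z|$, so (8) gives

$$(a,u)\le2(h/\kappa_1+2S)+2\tau\le4h/\kappa_1 .$$

Hence $\Gamma+\tau B$ lies in the half-space $(a,\cdot-u)\ge-5h/\kappa_1$.

The body $D$ contains a translate of $\Gamma'\cap B$, so its width in the direction $a$ is at least $h$. Let $b$ minimize $(a,\cdot)$ on $D$. By (a), $(a,u-b)\ge h/(n+1)$. Contract the part of $D$ on which $(a,\cdot-u)\le0$ towards $b$ in the ratio $1-\theta$. On the image,

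$$(a,\cdot-u)\le-\theta h/(n+1)=-5h/\kappa_1 .$$

By (b) and $(1-\theta)^n\ge0.95$, the image has volume at least $0.34\operatorname{vol}D$. Thus at most $0.66\operatorname{vol}D$ remains in $\Gamma+\tau B$.

The ball defining $D$ lies between $(1-\theta)B$ and $(1+\theta)B$. The convex sets $\Gamma+\tau B$ and $\Gamma'+\tau B$ contain $0$. Therefore

$$(1-\theta)^nV_\tau(\Gamma)\le0.66\,(1+\theta)^nV_\tau(\Gamma'),$$

which implies (9).

It follows that the number of long rounds is at most

$$Q=n+\frac{n\ln(1/\tau)}{\ln(4/3)}=O(n^4\ln2n).$$

The ratio $|z_j-z_{j-1}|/|z_{j-1}|$ is at most $40n$ in a long round and at most $s$ in a short one. By (8), the radii in each run of short rounds sum to less than $1$. Thus $1+\sum_{i\le j}|z_i-z_{i-1}|$, which is at least $|z_j|$, grows by a factor of at most $3(1+40n)$ over a long round and the run that follows it. So (4) holds with $H=(3+120n)^Q$, and the proof is complete.

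For a polyhedron $K$ with interior points and a point $x\notin K$, put

$$\Psi(x,K)=\int_K|y-x|^{-n-1}\,dy.$$

From now on, $c=(300\kappa^2)^{-n-1}$.

**Lemma 3.** *Let $r=\operatorname{dist}(x,K)$, and let $w$ be $\kappa$-deep in the closed cone $\Gamma$ generated by $K-x$. Let $\varphi$ be a nonconstant affine function with $\varphi(x+tw)\ge0$ for $r\le t\le4\kappa r$. Then*

$$\Psi(x,K\cap\{\varphi\le0\})\le(1-c)\,\Psi(x,K).$$

**Proof.** Take $x=0$ and put $D=K\cap2rB$. Contraction towards the point of $K$ nearest to $0$ shows that $\operatorname{vol}(K\cap2^lrB)\le2^{(l+1)n}\operatorname{vol}D$. Summing over the shells $2^{l-1}r\le|y|\le2^lr$, $l\ge1$, gives

$$\Psi(0,K)\le2^{2n+1}r^{-n-1}\operatorname{vol}D .$$

Let $y$ minimize $\varphi$ on $D$, and put $\alpha=1/(4\kappa r)$. Since $w-2\alpha y\in\Gamma$ and $w$ is interior to $\Gamma$, the vector $w-\alpha y$ is also interior. It therefore equals $ty'$ with $y'\in K$ and $0<t\le2/r$. Thus

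$$b=\frac{w}{\alpha+t}=\mu y+(1-\mu)y',\qquad \mu=\frac{\alpha}{\alpha+t}\ge\frac1{9\kappa}.$$

Here $b\in K$ and $r\le|b|\le4\kappa r$, so $\varphi(b)\ge0$.

The set $b+\mu(D-y)=\mu D+(1-\mu)y'$ lies in $K\cap\{\varphi\ge0\}\cap8\kappa rB$. It contributes at least $(9\kappa)^{-n}(8\kappa r)^{-n-1}\operatorname{vol}D$ to $\Psi(0,K)$, and this is at least $c\,\Psi(0,K)$. The assertion follows.

**Remark.** Two devices in Lemma 2 come from work on online search. Thin directions of a convex body are treated separately in [12, 13]. Volumes and centroids of its neighbourhoods are used in [14, 15]. The additional requirement here is that every displacement lie in the dual cone. The process below evaluates the function between a good point and a central one, as is done in [16].

**II.** We now define the process. It stops as soon as an iterate belongs to $M$. Until then it is divided into stages, the first of which starts at $p_0$.

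A stage starts at the current iterate $x$, whose residual $\delta=d(x)>0$ is the least found so far. Put

$$K=\{y\mid\ell_i(y)\le\delta/2\text{ for all linearizations obtained so far}\}.$$

This polyhedron contains $M$ in its interior and does not contain $x$. Let $x+re$, $|e|=1$, be its point nearest to $x$. Then

$$(e,y-x)\ge r\qquad(y\in K). \tag{10}$$

Apply the rule of Lemma 2 to the closed cone $\Gamma_0$ generated by $K-x$, with $z_{-1}=e$. The next iterates are $q_0,q_1,\dots$, where

$$q_j=x+\sigma\gamma_jz_j,\qquad \gamma_j=1+\frac1H\sum_{i=0}^{j}|z_i-z_{i-1}|,\qquad \sigma=\frac{cr}{8(n+1)H^2}.$$

By (4), $1\le\gamma_j\le2$ and $|z_j|\le H$. Hence

$$|q_j-x|\le\frac{cr}{4(n+1)}. \tag{11}$$

If $d(q_j)\le\delta$, a new stage starts at $q_j$. Otherwise, with $g$ the subgradient obtained at $q_j$, the rule is given the vector

$$a_j=(g,q_j-x)\,e-(e,q_j-x)\,g .$$

Let us check that this vector is admissible. It is orthogonal to $z_j$. By convexity, $(g,q_j-x)\ge d(q_j)-\delta>0$. Also $0<(e,q_j-x)<r$, by (11) and because $e\in\Gamma_0^*$ and $z_j$ is interior to $\Gamma_0$. Let $y\in K$ be a point at which the new linearization is at most $\delta/2$. Then $(g,y-x)<(g,q_j-x)$, and (10) gives

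$$(a_j,y-x)>(g,q_j-x)\,\big(r-(e,q_j-x)\big)>0 .$$

This applies to the points of $M$, so $a_j\ne0$.

Put $K_j=K\cap(x+\Gamma_j)$. We have shown that $K_j$ contains every point at which all linearizations obtained before $q_j$ are at most $\delta/2$. Moreover, the closed cone generated by $K_j-x$ is $\Gamma_j$, since every interior ray of $\Gamma_0$ meets $K-x$.

Note that the process uses neither $G$, nor $R$, nor a prescribed accuracy.

**Theorem 1.** *Let $d$ be any convex function on $R^n$ with $M=\{d\le0\}\ne\emptyset$, and let $p_0$ be arbitrary. Every step of the process has the form (2) with $\lambda_k\le1$. The process either stops at a point of $M$ or converges to a point of $M$. The number $G$ is finite, and (3) holds for every iterate $p_k$, with $C_n=\exp O(n^4\ln^22n)$.*

**Proof.** We first show that, with $q_{-1}=x$,

$$(q_j-q_{j-1},\,y-q_j)\ge0\qquad(y\in K_j). \tag{12}$$

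The dual cones increase, so $z_j-e\in\Gamma_j^*$. By (10),

$$(z_j,y-q_j)\ge r-2\sigma H^2>0,$$

which proves (12) for $j=0$. For $j\ge1$ put $\Delta=z_j-z_{j-1}\in\Gamma_j^*$. Then

$$q_j-q_{j-1}=\sigma\Big(\gamma_{j-1}\Delta+\frac{|\Delta|}{H}z_j\Big),\qquad(\Delta,y-q_j)\ge-2\sigma H|\Delta| .$$

The left side of (12) is therefore at least $\sigma|\Delta|H^{-1}(r-6\sigma H^2)\ge0$. The step is nonzero: $z_j$ is interior to $\Gamma_j$, while $q_{j-1}-x$ is on its boundary.

Now write this step as $p_k\to p_{k+1}$, and put $v=p_k-p_{k+1}$. By (12), the inequality $(v,y-p_{k+1})\le0$ follows from the consistent linear system $\ell_i(y)\le0$, $i\le k$. The Farkas lemma gives a nonnegative combination $\ell$ of these $\ell_i$ with $\nabla\ell=v$ and $\ell(p_{k+1})\ge0$. Then $\ell(p_k)\ge|v|^2$, and (2) holds with $\lambda_k=|v|^2/\ell(p_k)\in(0,1]$. The sequence is thus Fejér with respect to $M$. In particular it is bounded, so $G<\infty$.

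To prove (3), we may suppose that $\varepsilon=\min_{i\le k}d(p_i)>0$. Let $y^*$ be the point of $M$ nearest to $p_0$. From $\ell_0(y^*)\le0$ we have $\varepsilon\le d(p_0)\le GR$. Hence $L=\ln(4GR/\varepsilon)>1$.

We follow the quantity $\Phi=\ln\Psi(x,K_j)$ through the first $k$ steps. Initially $r\ge\varepsilon/(2G)$, so

$$\Psi\le n\omega/r\le2Gn\omega/\varepsilon .$$

At all times $K_j$ contains $B(y^*,\varepsilon/(2G))$, and this ball lies within distance $2R$ of $x$. So

$$\Psi\ge\omega\,(\varepsilon/(2G))^n(2R)^{-n-1}.$$

The net decrease of $\Phi$ is consequently at most $\ln n+(n+1)L\le3nL$.

When a stage ends at $q_j$, the new polyhedron lies in $K_j$. By (11), moving the base point from $x$ to $q_j$ increases $\Phi$ by at most

$$-(n+1)\ln\Big(1-\frac{c}{4(n+1)}\Big)\le\frac c2 .$$

Put

$$\beta=\frac{\sigma}{8\kappa r}=\frac{c}{64(n+1)\kappa H^2}.$$

There are four kinds of steps. Let $k_1,\dots,k_4$ be their numbers.

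1) *The stage does not end.* Lemma 3, applied to $K_j$ and $\varphi(y)=-(a_j,y-x)$, shows that $\Phi$ decreases by at least $c$.

2) *The stage ends at $q_j$ with $j\ge1$.* Here $\Phi$ increases by at most $c/2$. Clearly $k_2\le k_1$.

3) *The stage ends at $q_0$, and $d(q_0)\le(1-\beta)\delta$.* Again $\Phi$ increases by at most $c/2$. Since $\delta$ never increases, $k_3\le L/\beta$.

4) *The stage ends at $q_0$, and $d(q_0)>(1-\beta)\delta$.* Since $e\in\Gamma_0$ and $z_0-e\in\Gamma_0^*$, we have $|z_0|\ge1$. So $s=|q_0-x|$ lies between $\sigma$ and $r$. Let $\ell$ be the linearization at $q_0$, and let $w=z_0/|z_0|$. Using $\ell(x)\le\delta$, we find for $r\le t\le4\kappa r$ that

$$\ell(x+tw)\ge\delta-\frac ts\big(\delta-d(q_0)\big)\ge\delta-\frac{4\kappa r}{\sigma}\,\beta\delta=\frac\delta2 .$$

The new polyhedron lies in $K\cap\{\ell\le\delta/2\}$. By Lemma 3, and allowing for the change of base point, $\Phi$ decreases by at least $c/2$.

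Adding these changes gives $\frac c2(k_1+k_4-k_3)\le3nL$. Therefore

$$k\le2(k_1+k_4)+k_3\le\Big(\frac3\beta+\frac{12n}{c}\Big)L .$$

This is (3), with $C_n=3/\beta+12n/c$.

Finally, if the sequence is infinite, (3) shows that it has a limit point in $M$. Being Fejér, it converges to that point. This completes the proof.

Theorem 1 applies to both residuals used in [1], namely $\max_jf_j$ and $\sum_jc_j\max(f_j,0)$ with $c_j>0$. The Fejér property turns it into an estimate for every iterate.

**Theorem 2.** *Suppose, in addition, that $\operatorname{dist}(x,M)\le A\max(d(x),0)^{\alpha}$ on $B(p_0,2R)$ for some $A,\alpha>0$. Then the limit (or final point) $p'\in M$ satisfies*

$$|p_k-p'|\le2A(4GR)^\alpha\exp(-\alpha k/C_n).$$

*In particular, with $d=\max_jf_j$, the iterates converge geometrically for every consistent system (1) in which the $f_j$ are convex polynomials or, more generally, convex semialgebraic functions on $R^n$.*

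**Proof.** All iterates lie in $B(y^*,R)\subset B(p_0,2R)$. Let $i\le k$, and let $y$ be the point of $M$ nearest to $p_i$. Both $p_k$ and $p'$ are within $|p_i-y|$ of $y$. Hence $|p_k-p'|\le2\operatorname{dist}(p_i,M)$, and it remains to apply (3).

In the semialgebraic case, $\operatorname{dist}(x,M)$ and $\max(d(x),0)$ are continuous semialgebraic functions with the same zeros. The hypothesis is then the Łojasiewicz inequality for these two functions on a closed ball [17, §2.6].

**Remark.** The geometric order in (3) cannot be improved, even by deterministic methods that are not Fejér. This follows from the usual resisting-oracle argument (cf. [18]).

Let $p_0=0$ and $I_0=[0,1]$. Let $I_{k+1}$ be the end quarter of $I_k$ farther from the first coordinate of $p_k$. Put

$$d(x)=\sup_{k\ge0}3^{-k}\operatorname{dist}(x_1,I_{k+1}).$$

At $p_k$, each later term is at most $2/3$ of the $k$-th. So near $p_k$ the function is determined by the intervals already chosen, and the construction is consistent. Here $M\ne\emptyset$ and $G,R\le1$, but $d(p_k)\ge12^{-k}/4$ for all $k$.

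Thus, in each fixed dimension, the least number of evaluations with which a Fejér process can guarantee residual $\varepsilon$ has exactly the order $\ln(GR/\varepsilon)$ as $\varepsilon\to0$.

**III.** Nonnegative solutions can be found in the same way. Let $R^n_+$ be the nonnegative orthant and $M^+=M\cap R^n_+$.

**Theorem 3.** *Suppose that $M^+\ne\emptyset$ and $p_0\in R^n_+$. In each stage replace $K$ by $K\cap R^n_+$. Then all iterates are nonnegative, and they form a Fejér sequence with respect to $M^+$ that stops at or converges to a point of $M^+$. Estimate (3) holds with $R=\operatorname{dist}(p_0,M^+)$ and with $2C_n$ in place of $C_n$.*

**Proof.** The ray from $x$ through $q_j$ meets $K$ at distance at least $r>|q_j-x|$. So $q_j$ lies on a segment whose ends are nonnegative.

The proof of (12) is unchanged. Since $M^+\subset K_j$, it gives the Fejér property. In counting the steps, the ball about $y^*\in M^+$ must be replaced by its intersection with $R^n_+$, which has at least $2^{-n}$ of its volume. The bound $3nL$ for the decrease of $\Phi$ becomes $4nL$, and the rest of the argument is the same.

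**Remark.** These theorems count evaluations of $d$ and its subgradient. They do not bound the work of finding centroids, and the constant $C_n$ is far too large for practical use. We have not determined whether (3) can hold for a process (2) with $C_n$ polynomial in $n$.
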